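# Merging jobs on unrelated parallel machines: the square-root barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how far the preprocessing step in the approximation scheme of Jansen and Mastrolilli for $m$ unrelated machines can be improved. That step merges the input into $(O(\epsilon^{-1}\log(m/\epsilon)))^{m-1}$ composed jobs. It is *safe*: whatever jobs are added afterwards, the merging increases the minimum makespan by a factor of at most $1+\epsilon$. We prove that for $m\ge 3$ the worst-case number of jobs left by the best safe merging is $(1/\epsilon)^{(1/2+o(1))(m-1)}$, provided that $\log(1/\epsilon)/\sqrt{\log m}\to\infty$. In this range the known bound can therefore be lowered to essentially its square root, and no further. The range covers fixed $m$ with $\epsilon\to0$, and also accuracies much coarser than $1/m$. For a sufficiently small constant $\epsilon$ we show that $2^{m^{\Omega(1/\log\log m)}}$ composed jobs are still needed. The lower bounds use no complexity assumption. They concern the size of the merged instance, not the running time of arbitrary algorithms.

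## 1 Introduction

Consider a set $J$ of $n$ jobs and $m$ unrelated machines, where job $j$ needs time $p_{ij}\in(0,\infty]$ on machine $i$ and $d_j=\min_i p_{ij}$ is finite. Machine $i$ may already carry a load $t_i\ge0$. We write
$$OPT(J,t)=\min_{\sigma}\ \max_i\Big(t_i+\sum_{j:\sigma(j)=i}p_{ij}\Big)$$
for the minimum makespan over all assignments $\sigma$ of jobs to machines.

A *grouping* is a partition $\mathcal G$ of $J$. The merged instance $J/\mathcal G$ has one job for each group $G$, with processing times $p_{iG}=\sum_{j\in G}p_{ij}$. We call $\mathcal G$ *$\epsilon$-safe* if
$$OPT(J/\mathcal G,t)\le(1+\epsilon)\,OPT(J,t)\qquad\text{for all }t\ge0 .$$
Equivalently, the guarantee survives the addition of any set of further jobs. Some condition of this kind is needed to make the question meaningful, since for a single known $t$ an optimum schedule is itself a lossless grouping with at most $m$ groups. Let $g(m,\epsilon)$ be the least number $K$ such that every job set on $m$ machines has an $\epsilon$-safe grouping with at most $K$ groups.

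For makespan minimization on unrelated machines, Lenstra, Shmoys and Tardos [14] found a 2-approximation and showed that ratios below $3/2$ are NP-hard. For fixed $m$, Horowitz and Sahni [10] gave a fully polynomial approximation scheme, and Jansen and Porkolab [12] made the running time linear in $n$. Fishkin, Jansen and Mastrolilli [8] introduced a preprocessing step that merges small jobs whose rounded processing times are proportional. Jansen and Mastrolilli [11] combined it with dynamic and linear programming and obtained the running time $O(n)+(m/\epsilon)^{O(m)}$. This is still the best bound listed for unrelated machines in the recent paper of Chen et al. [4]. The conclusion of [11] asks about small $m$ and about accuracies $\epsilon\in[1/m,1]$.

The analysis of the merging step [11, Lemma 2.4] treats the loads of the large jobs as arbitrary numbers $t_i$, so it yields a safe grouping. One entry of every rounded profile is fixed, and counting the others gives
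$$g(m,\epsilon)\le\big(O(\epsilon^{-1}\log(m/\epsilon))\big)^{m-1}.\tag{1}$$
We know of no better upper bound and of no earlier lower bound on $g$. Lower bounds on the running time of approximation schemes follow from work of Chen, Jansen and Zhang [5] and of Bringmann, Dürr and Węgrzycki [3]. They assume the Exponential Time Hypothesis, which recent preprints claim to refute (see [16]).

Here we prove unconditional and nearly matching bounds on $g$. There is an absolute constant $C$ such that, for all $m\ge3$ and $0<\epsilon\le1$,
$$\left(\frac{2^{-C\sqrt{\log m}}}{\epsilon\,\min\{m,\log(2/\epsilon)\}}\right)^{(m-1)/2}\le\ g(m,\epsilon)\ \le\left(\frac{C\log^2(m/\epsilon)}{\epsilon}\right)^{(m-1)/2}.$$
For fixed $m\geq 3$, the correct exponent of $1/\epsilon$ is therefore $(m-1)/2$, and we attain it in time $O(n\log n)$. The same exponent is asymptotically correct for $\epsilon=m^{-\gamma}$ with any constant $\gamma>0$. We also give superpolynomial lower bounds for inverse polylogarithmic and for small constant $\epsilon$. The lower bounds extend to randomized groupings and to rounding jobs up to few profiles. They do not apply to reductions that discard some jobs and reweight others.

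Several ideas come from other areas. The exponent $(m-1)/2$ is familiar from Dudley's approximation of convex bodies [6]. The closest results we know are those of Tal [19] and of Kartowsky and Tal [13]: merging the outputs of a channel with $m$ inputs into $K$ letters loses $\Theta(K^{-2/(m-1)})$ mutual information in the worst case, for fixed $m$. There a single objective has to be preserved, whereas a safe grouping must serve all $t$ at once.

The main difficulty in our lower bound arises for $\epsilon>1/m$. The slack on all machines together then exceeds the capacity of a whole machine, so the grouping must be made to fail on many machines simultaneously. We achieve this with a weighted variant of Ruzsa–Szemerédi graphs [18], built on the convexity idea of Behrend [2] (see also [1]). Goel, Kapralov and Khanna [9] used Ruzsa–Szemerédi graphs in a related way for matching sparsifiers. Our upper bound combines a multiplicative version of Minty's parametrization of monotone maps [15] with the fixed-point map of Nash [17].

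## 2 Description of the Bounds

Throughout, $m\ge2$ and $0<\epsilon\le1$. The symbol $\log$ and the entropy $H$ refer to base 2. Sections 2.1 and 2.2 contain the lower bounds, and Sections 2.3 and 2.4 the upper bounds.

### 2.1 Instances that resist merging

Consider a bipartite graph with sides $V$ and $U$, a nonempty edge set $E$, and a number $c_{vu}\in[1,2]$ on each edge $vu$. Let $0<\delta\le1$. We call a matching $M\subseteq E$ *$\delta$-exposed* if there are prices $y:V\cup U\to[1,2]$ such that, for every $v\in V$ covered by $M$ and every edge $vu$,
$$y_uc_{vu}=y_v\quad\text{if }vu\in M,\qquad\qquad y_uc_{vu}\ge(1+\delta)y_v\quad\text{if }vu\notin M .$$
Suppose that $N=|V|+|U|\le m$ and that $E$ is partitioned into $\tau$ nonempty $\delta$-exposed matchings. Put
$$\Delta=\frac{|E|}{|V|},\qquad \rho=\frac{\delta|E|}{\tau N}\le 1 .$$

Fix an integer $q\ge2$. Each vertex becomes a machine, and no job can run on the other $m-N$ machines. Let $U_v$ be the set of neighbours of $v\in V$. For each $v$ and each vector $x\in\{1,\dots,q\}^{U_v}$ we create a job $(v,x)$ of weight $w_v=q^{-|U_v|}$. Its processing time is

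1. $w_v$ on machine $v$,
2. $w_v\,c_{vu}\big(1+\frac{\delta x_u}{2q}\big)$ on machine $u\in U_v$,
3. $\infty$ on all other machines.

This defines $J$. The jobs of each vertex $v$ have total weight 1.

A *test* is a pair $(M,s)$, where $M$ is one of the $\tau$ matchings and $s\in\{1,\dots,q-1\}$. Its *reference schedule* $\sigma$ puts job $(v,x)$ on machine $u$ if $vu\in M$ and $x_u\le s$. It puts every other job $(v,x)$ on machine $v$. The resulting loads $L_i$ are at most 3. The initial loads of the test are $t_i=3-L_i$, so that $OPT(J,t)\le3$.

Now fix a grouping $\mathcal G$ and, for each test, a schedule of $J/\mathcal G$. We even allow this schedule to be fractional. Let $\pi_j(i)$ be the fraction of the group of $j$ that it places on machine $i$. For an edge $vu\in M$ define the *misplaced weight*
$$W(vu,s)=\sum_{j=(v,x)}w_v\big(1-\pi_j(\sigma(j))\big),$$
where the sum runs over all jobs of $v$.

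**Lemma 2.1** *If the schedule for the test $(M,s)$ has makespan $3+\xi$, then $\xi\geq 0$ and*
$$\sum_{vu\in M}W(vu,s)\le 12\,qN\xi/\delta .$$

**Proof:** Let $y$ be the prices of $M$ and let $\theta=1+\delta(s+\frac12)/(2q)\le1+\delta/2$. Define new prices by $\hat y_u=y_u$ for $u\in U$, by $\hat y_v=\theta y_v$ for each covered $v\in V$, and by $\hat y_i=0$ on all other machines. Then $0<\sum_i\hat y_i\le3N$. Call $\hat y_ip_{ij}$ the cost of job $j$ on a machine $i$ where it can run.

A job of an uncovered vertex has cost 0 on its reference machine, which is the least possible. Next consider a job $(v,x)$ with $vu\in M$. After division by $w_vy_v$, its cost is

- $\theta$ on machine $v$,
- $1+\delta x_u/(2q)$ on machine $u$,
- at least $1+\delta\ge\theta+\delta/2$ on any other machine.

The first two values differ by at least $\delta/(4q)$, and the second is the smaller one exactly when $x_u\le s$. Since $y_v\ge1$, every machine other than the reference machine costs at least $w_v\delta/(4q)$ more.

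The given schedule places load at most $3+\xi-t_i=L_i+\xi$ on machine $i$. Comparing its total cost with that of $\sigma$ gives
$$0\le\frac{\delta}{4q}\sum_{vu\in M}W(vu,s)\le\sum_i\hat y_i\Big(\sum_j\pi_j(i)p_{ij}-L_i\Big)\le\xi\sum_i\hat y_i .$$
Both claims follow. □

If little weight is misplaced in every test, then the group of a job almost determines its vector $x$. This forces many groups.

**Lemma 2.2** *For every graph as above, $g(m,\epsilon)\ge\big(\rho/(6000\,\epsilon)\big)^{\Delta/2}$.*

**Proof:** Let $q=\lfloor\sqrt{\rho/(72\epsilon)}\rfloor$. If $q<2$, the asserted bound is less than 1. Otherwise construct $J$ and take an $\epsilon$-safe grouping with $K$ groups. Every test then has a schedule with $\xi\le3\epsilon$.

Fix $v\in V$. Draw $X$ uniformly from $\{1,\dots,q\}^{U_v}$ and let $\Gamma$ be the group of $(v,X)$. Given $\Gamma$, draw $X'$ independently and uniformly among the vectors $x$ with $(v,x)\in\Gamma$. Then $X'$ is also uniform on $\{1,\dots,q\}^{U_v}$. For $u\in U_v$ put $D_{vu}=\mathbb E|X_u-X'_u|$.

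Let $M$ be the matching that contains $vu$, and suppose that $\min\{X_u,X'_u\}\le s<\max\{X_u,X'_u\}$. In the test $(M,s)$, the jobs $(v,X)$ and $(v,X')$ have different reference machines but the same fractions $\pi$. Their misplaced fractions therefore add up to at least 1. Hence this event has probability at most $2W(vu,s)$. Summing over $s$ gives $D_{vu}\le2\sum_sW(vu,s)$. There are fewer than $\tau q$ tests, so Lemma 2.1 yields
$$\sum_{vu\in E}D_{vu}\le 2\tau q\cdot\frac{36\,qN\epsilon}{\delta}=\frac{72\,q^2\epsilon}{\rho}\,|E|\le|E| .\tag{2}$$

The numbers $2^{-|z|}/3$ for $z\in\mathbb Z$ form a probability distribution. By Gibbs' inequality, every integer random variable $Z$ satisfies $H(Z)\le\mathbb E|Z|+\log3$. Since $X$ and $X'$ are independent given $\Gamma$,
$$H(X\mid\Gamma)=H(X\mid\Gamma,X')\le H(X-X')\le\sum_{u\in U_v}(D_{vu}+\log3).$$
As $\Gamma$ is a function of $X$, it follows that
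$$\log K\ge H(\Gamma)=H(X)-H(X\mid\Gamma)\ge\sum_{u\in U_v}\big(\log(q/3)-D_{vu}\big).$$
We sum over $v$ and use (2) to obtain $|V|\log K\ge|E|\log(q/6)$. Finally, $q\ge\frac23\sqrt{\rho/(72\epsilon)}$ gives $(q/6)^2\ge\rho/(5832\,\epsilon)$. □

The proof gives two extensions. First, it uses only the average of $\xi$ over the tests. The bound therefore holds for a random grouping with at most $K$ groups whose expected ratio is at most $1+\epsilon$ for each fixed $t$.

Second, suppose that the jobs are not merged, but each vector $(p_{ij})_i$ is rounded up to a multiple of one of $K$ profiles. Group the jobs by profile. A schedule of the rounded jobs then gives a fractional schedule of the groups with no larger loads: each machine receives the same share of a group as it had of that profile. So the bound also holds for the number of profiles in any such rounding that preserves $OPT(J,t)$ within $1+\epsilon$ for all $t$.

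### 2.2 Choosing the graph

A star with $|V|=1$, split into single edges, already gives $g(m,\epsilon)\ge(6000\,m\epsilon)^{-(m-1)/2}$. This says nothing for $\epsilon\ge1/m$. For that range we need a graph with large degrees and large exposed matchings.

**Lemma 2.3** *Let $V$ and $U$ be subsets of two disjoint copies of $\{0,\dots,b-1\}^k$, and let $E\subseteq V\times U$. Put $\delta=1/(10kb^2)$ and $c_{vu}=(1+\delta)^{\|u-v\|^2}$, with the Euclidean norm. Then $c_{vu}\in[1,2]$, and every nonempty set $M_a=\{vu\in E: u-v=a\}$ is a $\delta$-exposed matching.*

**Proof:** Either endpoint of an edge in $M_a$ determines the other, so $M_a$ is a matching. For $u\in U$ and $v\in V$ define
$$y_u=(1+\delta)^{3kb^2-2\langle a,u\rangle},\qquad y_v=(1+\delta)^{3kb^2-2\langle a,v\rangle-\|a\|^2}.$$
The exponents in $y_u$, $y_v$ and $c_{vu}$ all lie in $[0,5kb^2]$, so these numbers lie in $[1,e^{1/2}]\subset[1,2]$. Moreover,
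$$y_uc_{vu}/y_v=(1+\delta)^{\|u-v-a\|^2}.$$
This equals 1 if $u-v=a$ and is at least $1+\delta$ otherwise. □

**Lemma 2.4** *There is an absolute constant $C$ such that*
$$g(m,\epsilon)\ge\left(\frac{2^{-C\sqrt{\log m}}}{\epsilon\,\min\{m,\log(2/\epsilon)\}}\right)^{(m-1)/2}.$$

**Proof:** Let $L=\log(2/\epsilon)\ge1$ and $r=\lceil m/(2L)\rceil$. Then $m-r\ge m/3$ and $r/m\ge1/(2\min\{m,L\})$. Let $k=\lceil\sqrt{\log m}\,\rceil$ and $b=\lceil m^{1/k}\rceil$, so that $b^k\ge m$ and $b\le2m^{1/k}\le2^{k+1}$.

We apply Lemma 2.3 to the complete bipartite graph on any sets with $|V|=r$ and $|U|=m-r$. The number of matchings is $\tau\le(2b)^k\le4^km$. Thus $\Delta=m-r$ and
$$\rho\ge\frac rm\cdot\frac1{30\,kb^24^k}\ge\frac{2^{-O(\sqrt{\log m})}}{\min\{m,L\}} .$$
Put $B=\rho/(6000\epsilon)$. Since $B\le2^L$ and $r-1<m/(2L)$, we have $B^{r-1}\le2^{m-1}$. Lemma 2.2 now gives
$$g(m,\epsilon)\ge B^{(m-r)/2}\ge(B/2)^{(m-1)/2}. \qquad □$$

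For coarser accuracies we accept a smaller degree in exchange for a larger $\rho$.

**Lemma 2.5** *The following bounds hold as $m\to\infty$.*

*(a) For fixed $\kappa>1$ and $\epsilon\le(\log m)^{-2\kappa-2}$, we have $g(m,\epsilon)\ge2^{m^{1-1/\kappa-o(1)}}$.*

*(b) There is a constant $\epsilon_0>0$ with $g(m,\epsilon_0)\ge2^{m^{\Omega(1/\log\log m)}}$.*

**Proof:** (a) Let $b=\lceil(\log m)^\kappa\rceil$, and let $k$ be the largest integer with $2b^k\le m$. Take the whole grid for both $V$ and $U$. Join $v$ to $u$ if $u-v\in\{0,\dots,\lfloor b/(2k)\rfloor\}^k$. This gives $\tau\ge(b/(2k))^k$ matchings $M_a$, each with at least $b^k(1-\frac1{2k})^k\ge b^k/2$ edges. Hence $\Delta\ge\tau/2$ and $\rho\ge1/(40kb^2)$.

For large $m$ we have $\rho/(6000\epsilon)\ge4$, so Lemma 2.2 gives $g(m,\epsilon)\ge2^\Delta$. We also have $(2k)^k\le(\log m)^k\le b^{k/\kappa}\le m^{1/\kappa}$ and $b^k>m/(2b)$. Therefore $\Delta\ge m^{1-1/\kappa}/(4b)$.

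(b) A matching is *induced* if no other edge joins two of its covered vertices. We use the following result of Fischer et al. [7]. There is a constant $\alpha>0$ such that, for all large $m$, some bipartite graph with at most $m$ vertices has its edges partitioned into $\tau\ge m^{\alpha/\log\log m}$ induced matchings, each with at least $\alpha m$ edges.

If all $c_{vu}=1$, then an induced matching is 1-exposed: take price 1 on its covered vertices and price 2 elsewhere. So $\rho\ge\alpha$ and $\Delta\ge\alpha\tau$. For $\epsilon_0=\alpha/24000$, Lemma 2.2 gives $g(m,\epsilon_0)\ge2^{\alpha\tau}$. □

### 2.3 Reducing to machine prices

We turn to the upper bound. Let $J$ be any job set and let $\eta=\epsilon/6$. The preparations in this subsection follow [8, 11].

Scale the processing times so that $\sum_jd_j=m$. Then $OPT(J,t)\ge1$ for all $t$. Let $S$ be the set of jobs with $d_j\le\eta/m$. For these jobs, replace every $p_{ij}>(m/\eta)d_j$ by $\infty$. The *type* of a job in $S$ is the pair $(A,a)$, where $A$ is the set of machines on which its time is finite and $a\in A$ is a fixed fastest machine.

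Let $P=\{y\ge0:\sum_iy_i=1\}$. For a job set $S'$ and $y\in P$ define
$$f_{S'}(y)=\sum_{j\in S'}\ \min_{i:\,p_{ij}<\infty}y_ip_{ij}.$$
By linear programming duality, the minimum fractional makespan of $S'$ with initial loads $t$ equals
$$\max_{y\in P}\big(\langle y,t\rangle+f_{S'}(y)\big).\tag{3}$$
We call a grouping $\mathcal G$ of $S$ *accurate* if each group contains jobs of only one type and
$$f_{S/\mathcal G}(y)\le(1+\eta)f_S(y)+\eta\qquad\text{for all }y\in P.\tag{4}$$

**Lemma 2.6** *An accurate grouping of $S$ with $K$ groups can be turned, in linear time, into an $\epsilon$-safe grouping of $J$ with at most $K+6m^2/\epsilon$ groups.*

**Proof:** Scan each group and close a piece as soon as the sum of its values $d_j$ reaches $\eta/m$. Every piece takes time less than $2\eta/m$ on the common fastest machine of its jobs. Make each job outside $S$ a group by itself. Apart from at most $K$ final pieces, every new group has $\sum d_j\ge\eta/m$. So there are at most $K+m^2/\eta$ groups. Cutting groups does not increase the left side of (4).

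Fix $t$ and a schedule of $J$ with makespan $T=OPT(J,t)$. Move each job of $S$ that sits on a machine now forbidden to it to its fastest machine. The moved jobs add at most $(\eta/m)\cdot mT=\eta T$ in total.

Keep the jobs outside $S$ where they are and count them as initial load. By (3) and (4), the pieces have a fractional schedule of makespan at most $(1+\eta)^2T+\eta$. A basic optimum solution of the assignment program splits at most $m$ pieces. Placing these on their fastest machines adds at most $2\eta$. Since $T\geq 1$, the makespan is at most $(1+6\eta)T=(1+\epsilon)T$. Restoring the original processing times cannot increase it. □

### 2.4 Constructing the groups

The method of [8, 11] compares jobs by their processing times at resolution $\epsilon$. We compare the ratios of the processing times to certain average prices instead. The next inequality shows why resolution $\sqrt\epsilon$ then suffices.

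**Lemma 2.7** *Let $p,p',h,h'$ be positive vectors with $\langle p',h'\rangle\le\langle p',h\rangle$, and let $0<\zeta\le1$. Suppose that for some real $\mu$,*
$$\big|\ln(p_i/h_i)-\ln(p'_i/h'_i)-\mu\big|\le\zeta\qquad\text{for all }i.$$
*Then $\langle p,h'\rangle\le(1+\zeta^2)\langle p,h\rangle$.*

**Proof:** Multiplying $p'$ by $e^\mu$, we may assume that $\mu=0$. Write $p'_i=p_ie^{-\alpha_i}$ and $h'_i=h_ie^{\beta_i}$, so that $|\alpha_i+\beta_i|\le\zeta$. Then
$$\langle p,h'-h\rangle\le\langle p-p',h'-h\rangle=\sum_ip_ih_i(1-e^{-\alpha_i})(e^{\beta_i}-1).$$
A term is positive only if $\alpha_i$ and $\beta_i$ have the same sign. In that case $|\alpha_i|,|\beta_i|\le1$, and the product of the last two factors is at most $4\alpha_i\beta_i\le(\alpha_i+\beta_i)^2\le\zeta^2$. □

**Lemma 2.8** *The set $S$ has an accurate grouping with $\big(O(\epsilon^{-1/2}\log(m/\epsilon))\big)^{m-1}$ groups.*

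**Proof:** The function $f_S$ and the finitely many functions $f_{S/\mathcal G}$ are uniformly continuous on $P$. Hence there is a finite set $Y\subset P$ for which it suffices to prove
$$f_{S/\mathcal G}(y)\le(1+\eta)f_S(y)+\eta/2\qquad\text{for all }y\in Y.\tag{5}$$
For every probability distribution $\nu$ on $Y$, we construct a fractional grouping that satisfies (5) on average over $\nu$. We then choose $\nu$ by a fixed-point argument and remove the fractions.

*Average prices.* For $j\in S$ of type $(A,a)$ and $y\in Y$, fix a machine $i(j,y)\in A$ that minimizes $y_ip_{ij}$. Let $\lambda=\eta/(2m^3)$. For $i\in A$ put
$$h_{ij}=\lambda+\sum_{y:\,i(j,y)=i}\nu(y)\,y_i\ \in[\lambda,2].$$
We regard $p_j$ and $h_j$ as vectors indexed by $A$. For jobs $j$ and $k$ of the same type,
$$\langle p_j,h_k\rangle=\lambda\|p_j\|_1+\mathbb E_{y\sim\nu}\big[y_{i(k,y)}\,p_{i(k,y),j}\big].\tag{6}$$
The expectation is the average cost of $j$ when it follows the choices of $k$. In particular,
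$$\langle p_j,h_j\rangle\le\langle p_j,h_k\rangle .\tag{7}$$
We also have $\sum_{j\in S}\lambda\|p_j\|_1\le\lambda\cdot m\cdot(m/\eta)\cdot m=1/2$.

*Labels.* For $i\in A\setminus\{a\}$ let
$$z_{ij}=\ln(p_{ij}/h_{ij})-\ln(p_{aj}/h_{aj}).$$
Then $|z_{ij}|\le R$, where $R=\ln(4m^4/\eta^2)$. A *label* $\ell$ consists of a type $(A,a)$ and integers $\ell_i$, for $i\in A\setminus\{a\}$, with $|\ell_i|<2R/\sqrt\eta+1$. The number of labels is
$$\Lambda\le m\,(4R/\sqrt\eta+4)^{m-1}.$$
We distribute job $j$ over the labels of its type with the weights
$$\omega_{j\ell}=\prod_{i\in A\setminus\{a\}}\max\big\{0,\ 1-|2z_{ij}/\sqrt\eta-\ell_i|\big\}.$$
These weights sum to 1 over $\ell$ and depend continuously on $\nu$. If $\omega_{j\ell}$ and $\omega_{k\ell}$ are both positive, then $|z_{ij}-z_{ik}|\le\sqrt\eta$ for all $i\in A\setminus\{a\}$. By (7) with $j$ and $k$ exchanged, Lemma 2.7 applies to $p=p_j$, $h=h_j$, $p'=p_k$ and $h'=h_k$. It gives
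$$\langle p_j,h_k\rangle\le(1+\eta)\langle p_j,h_j\rangle.\tag{8}$$

The cost of this fractional grouping at prices $y$ is
$$F(y,\nu)=\sum_\ell\ \min_i\ y_i\sum_j\omega_{j\ell}\,p_{ij},$$
where $i$ and $j$ range over the machines and jobs of the type of $\ell$. For each label in use, pick one job $k$ with $\omega_{k\ell}>0$ and bound the minimum by its value at $i(k,y)$. By (6) and (8),
$$\mathbb E_{y\sim\nu}F(y,\nu)\le\sum_{j\in S}\big((1+\eta)\langle p_j,h_j\rangle-\lambda\|p_j\|_1\big)\le(1+\eta)\,\mathbb E_{y\sim\nu}f_S(y)+\eta/2.\tag{9}$$

*The fixed point.* Let
$$\phi_y(\nu)=\max\{0,\ F(y,\nu)-(1+\eta)f_S(y)-\eta/2\},\qquad \Phi(\nu)=\sum_{y\in Y}\phi_y(\nu).$$
The map $\nu\mapsto(\nu+\phi(\nu))/(1+\Phi(\nu))$ sends the simplex of distributions on $Y$ continuously into itself. By Brouwer's theorem it has a fixed point $\nu$. This point satisfies $\nu(y)\Phi(\nu)=\phi_y(\nu)$ for all $y$. If $\Phi(\nu)>0$, then $\phi_y(\nu)>0$ on the whole support of $\nu$, which contradicts (9). Hence
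$$F(y,\nu)\le(1+\eta)f_S(y)+\eta/2\qquad\text{for all }y\in Y.$$

*Removing the fractions.* Keep this $\nu$. Consider all ways of distributing the jobs over the labels of their types that preserve every sum $\sum_j\omega_{j\ell}p_{ij}$. They form a nonempty polytope, given by nonnegativity and at most $|S|+m\Lambda$ equations. At a vertex of this polytope, at most $m\Lambda$ jobs are split between labels.

Make each split job a group by itself, and for each label form one group from its unsplit jobs. A minimum of sums is at least the sum of the minima, so $f_{S/\mathcal G}(y)\le F(y,\nu)$. This proves (5). There are at most $(m+1)\Lambda$ groups, and $m(m+1)\le6^{m-1}$ gives the stated bound. □

Lemma 2.8 is an existence statement. If we give up a factor $m^{O(m)}$, the groups can be found by sorting.

**Lemma 2.9** *An accurate grouping of $S$ with $\big(m^{O(1)}\epsilon^{-1/2}\log(2/\epsilon)\big)^{m-1}$ groups can be computed with $O(m^2n\log n)$ operations, where rounding a logarithm counts as one operation.*

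**Proof:** Let $\zeta=\sqrt{\eta/m^3}$. For each pair of machines $i<i'$, sort the jobs that can run on both by the value $\ln(p_{ij}/p_{i'j})$. Its absolute value is at most $\ln(m/\eta)$.

Cut the real line at the multiples of $\zeta$. Cut it also at the value of each job at which the running sum of the $d_j$ reaches or passes a new multiple of $\zeta m$. Only $O(\zeta^{-1}\log(m/\eta))$ cuts lie in the relevant range. Each open interval between consecutive cuts has length at most $\zeta$, and the jobs in it have $\sum d_j\le\zeta m$.

Put two jobs in the same group if they have the same type and, for each pair of machines of that type, their values lie on the same cut or in the same open interval. For a type $(A,a)$, represent job $j$ by the point $(\ln(p_{ij}/p_{aj}))_{i\in A\setminus\{a\}}$. The groups of this type correspond to distinct faces of an arrangement of $Q=O(m^2\zeta^{-1}\log(m/\eta))$ hyperplanes in dimension at most $m-1$. Such an arrangement has at most $\sum_{i<m}2^i\binom Qi\le(2Q+1)^{m-1}$ faces. As there are at most $m2^m$ types, the bound on the number of groups follows.

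To verify (4), fix $y\in P$. In each group pick a job $k$, and place the group on a cheapest machine $i'$ of $k$. Suppose that a job $j$ of the group is strictly cheaper on its own cheapest machine $i$. Then $y_i,y_{i'}>0$ and
$$p_{ij}/p_{i'j}<y_{i'}/y_i\le p_{ik}/p_{i'k}.$$
So the values of $j$ and $k$ for this pair of machines lie in one open interval, and that interval is determined by $y$ and the pair. Job $j$ overpays by at most $(e^\zeta-1)y_ip_{ij}\le2\zeta d_j$. Summing over the pairs, the total excess is at most $\binom m2\cdot2\zeta\cdot\zeta m\le\eta$. □

For $m\ge3$ we have $m^2/\epsilon\le(9/\epsilon)^{(m-1)/2}$, so the additive term in Lemma 2.6 is absorbed by the bounds of Lemmas 2.8 and 2.9. Together with Lemma 2.4, this gives the main theorem.

**Theorem 2.1** *There is an absolute constant $C$ such that, for all $m\ge3$ and $0<\epsilon\le1$, the worst-case size of a smallest $\epsilon$-safe grouping satisfies*
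$$\left(\frac{2^{-C\sqrt{\log m}}}{\epsilon\,\min\{m,\log(2/\epsilon)\}}\right)^{(m-1)/2}\le\ g(m,\epsilon)\ \le\left(\frac{C\log^2(m/\epsilon)}{\epsilon}\right)^{(m-1)/2}.$$
*In particular, if $\log(1/\epsilon)/\sqrt{\log m}\to\infty$, then*
$$g(m,\epsilon)=(1/\epsilon)^{(1/2+o(1))(m-1)}.$$
*For fixed $m\ge3$, some instances need $\Omega(\epsilon^{-(m-1)/2})$ groups, and an $\epsilon$-safe grouping with $O(\epsilon^{-(m-1)/2}\log^{m-1}(2/\epsilon))$ groups can be computed with $O(n\log n)$ operations.*

## 3 Conclusion

We have determined the exponent of safe job merging on $m\ge3$ unrelated machines for $\epsilon\le2^{-\omega(\sqrt{\log m})}$. It is half the exponent in the earlier bound (1). If $\epsilon\le m^{-\gamma}$ for a constant $\gamma>0$ and $m$ is large, every safe merging leaves $(m/\epsilon)^{\Omega(m)}$ jobs on some instance. In this range the job reduction of [8, 11] is thus optimal up to the constant in its exponent. The hard instances have at least that many jobs themselves, so this is not a lower bound on the additive term in the running time of [11].

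Two gaps remain. For $m=2$ our results give only $\Omega(\epsilon^{-1/2})\le g(2,\epsilon)\le O(1/\epsilon)$. For a small constant $\epsilon$ they place $\log g(m,\epsilon)$ between $m^{\Omega(1/\log\log m)}$ and $O(m\log\log m)$. By Lemma 2.2, upper bounds in this second case also limit the number of induced matchings of linear size in a Ruzsa–Szemerédi graph. It would be interesting to know whether a converse holds.

## References

[1] N. Alon, A. Moitra, and B. Sudakov: Nearly complete graphs decomposable into large induced matchings and their applications, *Proc. STOC*, 2012.

[2] F.A. Behrend: On sets of integers which contain no three terms in arithmetical progression, *Proceedings of the National Academy of Sciences*, 32 (1946), 331-332.

[3] K. Bringmann, A. Dürr, and K. Węgrzycki: Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999.

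[4] L. Chen, T. Hu, J. Lian, Y. Mao, and G. Zhang: Faster approximation schemes for scheduling on related machines, arXiv:2612.42845.

[5] L. Chen, K. Jansen, and G. Zhang: On the optimality of approximation schemes for the classical scheduling problem, *Proc. SODA*, 2014.

[6] R.M. Dudley: Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory*, 10 (1974), 227-236.

[7] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky: Monotonicity testing over general poset domains, *Proc. STOC*, 2002.

[8] A. Fishkin, K. Jansen, and M. Mastrolilli: Grouping techniques for scheduling problems: simpler and faster, *Algorithmica*, 51 (2008), 183-199.

[9] A. Goel, M. Kapralov, and S. Khanna: On the communication and streaming complexity of maximum bipartite matching, *Proc. SODA*, 2012.

[10] E. Horowitz and S. Sahni: Exact and approximate algorithms for scheduling nonidentical processors, *Journal of the ACM*, 23 (1976), 317-327.

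[11] K. Jansen and M. Mastrolilli: Scheduling unrelated parallel machines: linear programming strikes back, Bericht Nr. 1004, Institut für Informatik, Universität zu Kiel, 2010.

[12] K. Jansen and L. Porkolab: Improved approximation schemes for scheduling unrelated parallel machines, *Mathematics of Operations Research*, 26 (2001), 324-338.

[13] A. Kartowsky and I. Tal: Greedy-merge degrading has optimal power-law, *IEEE Transactions on Information Theory*, 65 (2019).

[14] J.K. Lenstra, D.B. Shmoys, and É. Tardos: Approximation algorithms for scheduling unrelated parallel machines, *Mathematical Programming*, 46 (1990), 259-271.

[15] G.J. Minty: Monotone (nonlinear) operators in Hilbert space, *Duke Mathematical Journal*, 29 (1962), 341-346.

[16] MIT Hardness Group, J. Brunner, E.D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch: ETH is dead, long live SH, arXiv:2611.02650.

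[17] J. Nash: Non-cooperative games, *Annals of Mathematics*, 54 (1951), 286-295.

[18] I.Z. Ruzsa and E. Szemerédi: Triple systems with no six points carrying three triangles, *Colloquia Mathematica Societatis János Bolyai*, 18 (1978), 939-945.

[19] I. Tal: On the construction of polar codes for channels with moderate input alphabet sizes, *IEEE Transactions on Information Theory*, 63 (2017).
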